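\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}(n)}
\newcommand{\Lnk}{\mathcal{L}_{n,k}}
\newcommand{\one}{\mathbf{1}}

\title{Fractional Vertices of the $k$-way Elliptope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Felzenszwalb, Klivans and Paul that the
vertices of the $k$-way elliptope $\Lnk$ are the $k$-partition
matrices.  The statement is false, so no proof at full strength exists.
We give a $7\times7$ counterexample with $k=4$ that can be checked by
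hand, and we show that counterexamples exist for every $k\ge3$.  We
replace the statement by one that holds for all $n$ and $k$ and has a
short elementary proof: a matrix is a vertex exactly when its Gram
vectors are infinitesimally rigid.  It follows in a few lines that
partition matrices are vertices, and that there are no others when
$k=2$.  We also show there are no others when $n\le6$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A semidefinite programming (SDP) relaxation replaces a finite set of
combinatorial solutions by a convex body.  The vertices of this body
are the points that maximize a random linear objective with positive
probability, so it is natural to ask whether they are all combinatorial
solutions.  \citet{LP} proved that this is the case for the Max Cut
relaxation of \citet{GW}.

The main theorem of \citet[Section 4]{FKP} asserts the same for the Max
$k$-Cut relaxation of \citet{FJ}: the vertices of the $k$-way elliptope
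$\Lnk$ are the $k$-partition matrices.  The statement has since been
quoted by \citet[Observation 3]{BGN}, and we know of no earlier
correction.  It is false.  We will see that
\begin{equation}
\label{eqn:example}
X=\begin{pmatrix}
1&\alpha&\gamma&\gamma&\alpha&\gamma&\gamma\\
\alpha&1&\alpha&\gamma&\gamma&\gamma&\gamma\\
\gamma&\alpha&1&\alpha&\gamma&\gamma&\gamma\\
\gamma&\gamma&\alpha&1&\alpha&\gamma&\gamma\\
\alpha&\gamma&\gamma&\alpha&1&\gamma&\gamma\\
\gamma&\gamma&\gamma&\gamma&\gamma&1&\beta\\
\gamma&\gamma&\gamma&\gamma&\gamma&\beta&1
\end{pmatrix},
\qquad
\begin{aligned}
\alpha&=(2\sqrt5-3)/3,\\
\beta&=(8\sqrt5-23)/33,\\
\gamma&=-1/3,
\end{aligned}
\end{equation}
is a vertex of $\mathcal{L}_{7,4}$.

The published proof fails at one step.  It writes the normal cone as a
sum of two cones, with spans $U$ and $U'$.  It then finds a matrix that
lies outside $U$ and is orthogonal to $U'$, and infers that this matrix
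lies outside $U+U'$.  The inference already fails for the vector
$(1,0)$ when $U$ is spanned by $(1,1)$ and $U'$ by $(0,1)$.  The
rounding algorithm of that paper, and its proof that partition matrices
are attractive fixed points, do not depend on this step.

In place of the theorem we prove the following.  Call a vertex
\emph{fractional} if it is not a $k$-partition matrix.
\begin{itemize}
\item A matrix in $\Lnk$ is a vertex if and only if its Gram vectors
  are infinitesimally rigid.  In particular every $k$-partition matrix
  is a vertex.
\item There are no fractional vertices if $k=2$ or $n\le6$.
\item There are fractional vertices if $k\ge4$ and $n\ge k+3$, and also
  if $k\ge3$ and $n\ge n_0$, where $n_0$ is an absolute constant.
\end{itemize}
Thus $k=2$ is the only value for which the original statement holds for
all $n$, and (\ref{eqn:example}) is a smallest counterexample.  We do
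not decide the remaining pairs $(n,k)$.

The closest general work is by \citet{dCST}, who describe normal cones
of spectrahedra using strong duality.  Our criterion could be deduced
from their Proposition~1.  We prove it directly by writing down a
feasible curve, which needs neither duality nor a formula for the
normal cone of an intersection.  The link between Gram matrices and
rigidity is well known (see, e.g., \citealp{SC,LV}).

In Section~\ref{sec:sdp} we recall the definitions.  In
Section~\ref{sec:vertices} we prove the criterion and its immediate
consequences.  In Section~\ref{sec:fractional} we construct the
counterexamples.  Finally, in Section~\ref{sec:small} we treat $n\le6$.

\section{Partitions and the SDP Relaxation}
\label{sec:sdp}

Fix an integer $k\ge2$.  We work in the space $\Sn$ of real symmetric
$n\times n$ matrices, with $X\cdot Y=\sum_{i,j}X_{i,j}Y_{i,j}$.  We
write $\one$ for the all-ones vector and $J=\one\one^T$.

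\begin{definition}
The \emph{$k$-way elliptope} is
$$\Lnk=\{X\in\Sn \mid X\succcurlyeq0,\ X_{i,i}=1,\
X_{i,j}\ge-1/(k-1)\}.$$
A partition of $\{1,\ldots,n\}$ into at most $k$ sets defines a
\emph{$k$-partition matrix} $X\in\Lnk$, with $X_{i,j}=1$ if $i$ and $j$
lie in the same set and $X_{i,j}=-1/(k-1)$ otherwise.
\end{definition}

\begin{definition}
A matrix $X\in\Lnk$ is a \emph{vertex} if its normal cone
$$N(\Lnk,X)=\{C\in\Sn \mid C\cdot X\ge C\cdot Z\ \ \forall Z\in\Lnk\}$$
is full-dimensional, that is, if it spans $\Sn$.
\end{definition}

These are the definitions used by \citet{FKP}.  We call a pair
$\{i,j\}$ of distinct indices \emph{tight} if $X_{i,j}=-1/(k-1)$ and
\emph{slack} otherwise.  It is often convenient to write
\begin{equation}
\label{eqn:Y}
X=\frac{kY-J}{k-1}.
\end{equation}
Then $X\in\Lnk$ if and only if $Y$ has unit diagonal and non-negative
entries and $kY-J\succcurlyeq0$.  The tight pairs are the zeros of $Y$.
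For a partition matrix all entries of $Y$ are $0$ or $1$.

\section{Vertices of the $k$-way elliptope}
\label{sec:vertices}

Let $X\in\Lnk$ have rank $r$, and write $X=VV^T$ where the rows of $V$
are unit vectors $v_1,\ldots,v_n\in\reals^r$.  Give each $v_i$ a
velocity $w_i\in\reals^r$, and let $W$ have rows $w_i$.  The Gram
matrix then changes at the rate
\begin{equation}
\label{eqn:strain}
D=VW^T+WV^T,\qquad D_{i,j}=v_i\cdot w_j+w_i\cdot v_j.
\end{equation}
A symmetric matrix $D$ has this form if and only if
\begin{equation}
\label{eqn:kernel}
a^TDb=0\quad\text{for all }a,b\in\ker X.
\end{equation}
Indeed, in block form with respect to
$\reals^n=\operatorname{range}X\oplus\ker X$, both conditions say that
the lower right block of $D$ is zero.

\begin{definition}
A \emph{strain} of $X$ is a matrix of the form (\ref{eqn:strain}) that
vanishes on the diagonal and on the tight pairs.  The vectors
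$v_1,\ldots,v_n$ are \emph{infinitesimally rigid} if the only strain is
zero.
\end{definition}

\begin{theorem}
\label{thm:criterion}
A matrix $X\in\Lnk$ is a vertex if and only if its only strain is zero.
\end{theorem}
\begin{proof}
We show that the strains are exactly the matrices orthogonal to
$N(\Lnk,X)$.

The normal cone contains the linear functions $Z\mapsto Z_{i,i}$,
$Z\mapsto-Z_{i,j}$ for tight $\{i,j\}$, and $Z\mapsto-a^TZa$ for
$a\in\ker X$, since each is maximized at $X$.  A matrix orthogonal to
all of these is a strain, by (\ref{eqn:kernel}) and polarization.

Conversely let $D$ be a strain, and choose $\lambda>0$ with
$\lambda I\succcurlyeq WW^T$.  Consider
$$X_\epsilon=\frac{X+\epsilon D+\lambda\epsilon^2I}{1+\lambda\epsilon^2}
=\frac{(V+\epsilon W)(V+\epsilon W)^T+\epsilon^2(\lambda I-WW^T)}
{1+\lambda\epsilon^2}.$$
This matrix is positive semidefinite with unit diagonal.  The tight
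entries have only moved towards zero, and the slack entries remain
slack for small $|\epsilon|$.  So $X_\epsilon\in\Lnk$ for small
$\epsilon$ of either sign.  For $C\in N(\Lnk,X)$ the function
$C\cdot X_\epsilon$ therefore has a local maximum at $\epsilon=0$, and
its derivative $C\cdot D$ is zero.
\end{proof}

\begin{corollary}
\label{cor:basic}
\leavevmode
\begin{itemize}
\item[(a)] Every $k$-partition matrix is a vertex of $\Lnk$.
\item[(b)] \citep{LP} When $k=2$ there are no other vertices.
\item[(c)] Let $X'$ be obtained from $X$ by repeating one of the
  vectors $v_i$.  Then $X'$ is a vertex if and only if $X$ is.
\end{itemize}
\end{corollary}
\begin{proof}
If $v_i=v_j$ then any strain has $D_{i,j}=(D_{i,i}+D_{j,j})/2=0$.  This
proves (a), because in a partition matrix all other pairs are tight.

For (b) suppose some $v_j\ne\pm v_1$, and choose $w\perp v_1$ with
$w\cdot v_j\neq0$.  Set $w_i=\pm w$ when $v_i=\pm v_1$, and $w_i=0$
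otherwise.  Tight pairs are antipodal, so this gives a strain, and
$D_{1,j}\ne0$.

For (c), a strain of $X$ extends to $X'$ by repeating a velocity.
Conversely suppose $X$ is a vertex and $D$ is a strain of $X'$.
Deleting either copy of the vector leaves a strain of $X$, which is
zero.  The entry of $D$ between the two copies is zero as well.
\end{proof}

\section{Fractional vertices}
\label{sec:fractional}

\subsection{A pentagon and an edge}

The first construction starts from the Gram matrix of the pentagonal
umbrella of \citet{Lovasz}.  We add a $2\times2$ block, tuned so that
$X$ gains one more kernel vector.

\begin{theorem}
\label{thm:pentagon}
If $k\ge4$ and $n\ge k+3$ then $\Lnk$ has a fractional vertex.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:basic}(c) we may take $n=k+3$.  Let $A$ be the
adjacency matrix of the $5$-cycle, and define $X$ by (\ref{eqn:Y}) with
$$Y=(I_5+\tau A)\oplus\begin{pmatrix}1&\eta\\ \eta&1\end{pmatrix}
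\oplus I_{k-4},\qquad
\tau=\frac{\sqrt5-1}{2},\quad \eta=\frac{2\sqrt5-3}{11}.$$
For $k=4$ this is (\ref{eqn:example}).  Both $\tau$ and $\eta$ lie in
$(0,1)$, so $X$ is not a partition matrix.

We first check that $X\in\Lnk$.  The least eigenvalue of $A$ is
$2\cos(4\pi/5)=-1/\tau$, so $Y\succcurlyeq0$.  Let $z$ take the values
$1/\sqrt5$, $(4-\sqrt5)/2$ and $1$ on the three blocks.  Then
$$Yz=\one,\qquad z^TYz=\one^Tz=\sqrt5+(4-\sqrt5)+(k-4)=k.$$
By Cauchy--Schwarz, $(\one^Tb)^2=(z^TYb)^2\le k\,b^TYb$ for every $b$.
Thus $kY-J\succcurlyeq0$.  We also see that $Xz=0$.

Let $\zeta=e^{4\pi\mathrm{i}/5}$, and let $a_j=\zeta^j$ for $j\le5$ and
$a_j=0$ for $j>5$.  Then $Ya=Ja=0$, so $Xa=X\bar a=0$.

Now let $D$ be a strain.  Up to symmetry, its only possible non-zero
entries are $D_{6,7}$ and the five entries $d_j=D_{j,j+1}$ along the
cycle (indices mod $5$).  Condition (\ref{eqn:kernel}) extends to
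complex vectors by bilinearity and gives
\begin{align*}
0=a^TD\bar a&=(\zeta+\bar\zeta)\textstyle\sum_j d_j,\\
0=\sqrt5\,a^TDz&=(1+\zeta)\textstyle\sum_j d_j\zeta^j,\\
0=a^TDa&=2\zeta\textstyle\sum_j d_j\zeta^{2j}.
\end{align*}
Together with their conjugates, these say that all five Fourier
coefficients of $(d_j)$ vanish.  Hence every $d_j=0$.  Finally
$0=z^TDz=2z_6z_7D_{6,7}$.  So $D=0$ and $X$ is a vertex.
\end{proof}

\subsection{Three clusters}

The case $k=3$ needs a larger example.  We take $Y$ to be a translation
invariant matrix on a subgroup of a Boolean cube, with so many zeros
that no strain survives.  We will use two lemmas about polynomials on
the cube.  The second is a variant of the familiar fact that a
low-degree polynomial is determined by its values on a Hamming ball.

\begin{lemma}
\label{lem:slices}
Let $q=q_0+\sum_iq_iy_i+\sum_{i<j}q_{ij}y_iy_j$ and $\sigma=\sum_iy_i$
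on $\{\pm1\}^m$.  Let $a\ne b$ be values of $\sigma$ with
$|a|,|b|\le m-4$.  If $q$ vanishes whenever $\sigma\in\{a,b\}$, then
$q=\frac12q_{12}(\sigma-a)(\sigma-b)$ on $\{\pm1\}^m$.
\end{lemma}
\begin{proof}
Write $q_{ji}=q_{ij}$ and fix $i\ne j$.  Comparing $(y_i,y_j)=(1,-1)$
with $(-1,1)$ gives
$$q_i-q_j+\sum_{l\ne i,j}(q_{il}-q_{jl})y_l=0$$
whenever the other coordinates sum to $a$ or $b$.  Swapping two
opposite signs among those coordinates shows that $q_{il}-q_{jl}$ does
not depend on $l$.  Comparing $a$ with $b$ shows that it is zero, and
then $q_i=q_j$.  So $q$ is symmetric.  It is therefore a polynomial of
degree at most $2$ in $\sigma$, with roots $a$ and $b$ and with
$q_{12}/2$ as the coefficient of $\sigma^2$.
\end{proof}

\begin{lemma}
\label{lem:ball}
Let $H$ be a subgroup of $\{\pm1\}^m$ of index at most $4$, and let
$z_0\in H$.  If a polynomial $q$ of degree at most $10$ vanishes at the
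points of $H$ within Hamming distance $30$ of $z_0$, then it vanishes
on $H$.
\end{lemma}
\begin{proof}
Otherwise take $z\in H$ closest to $z_0$ with $q(z)\ne0$.  Split the
coordinates where $z$ and $z_0$ differ into minimal non-empty sets
whose flip preserves $H$.  The quotient by $H$ has dimension at most
$2$ over $\mathbb{F}_2$, so each set has at most $3$ elements, and
there are at least $11$ sets.  Flipping them independently gives a cube
in $H$ of dimension at least $11$.  On this cube $q$ has degree at most
$10$, so its alternating sum is zero.  But $z$ is the only point of the
cube where $q\ne0$.
\end{proof}

Let $f(u)=1+2u-2u^2+4u^3+4u^4$ and $g(u)=1+u$.  The polynomial $f$
comes from the work of \citet{Renyi} on sparse squares.  For us the
point is that
\begin{equation}
\label{eqn:positive}
f^2=1+4u+28u^4+32u^7+16u^8,\qquad fg=1+3u+2u^3+8u^4+4u^5
\end{equation}
have no negative coefficients.  Consider the group
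$$G=\{(x,y)\in\{\pm1\}^M\times\{\pm1\}^N \mid y_1\cdots y_N=1\}$$
under coordinatewise multiplication, with identity $e$, and define
$$u=\frac{\sum_ix_i}{3M},\qquad t=\frac{\sum_jy_j}{18N},\qquad
\delta=\frac{2}{9N},\qquad P=(f+gt)(f+gt+\delta g),$$
where $f=f(u)$ and $g=g(u)>0$.

At $u=-1/3$ we have $f/g=1/54$.  Fix $M\ge80$ so large that
$|f/g|\le1/45$ whenever $|u+1/3|\le22/M$.  On $G$ the ratio $f/g$ takes
finitely many rational values, which do not depend on $N$.  Fix a
multiple $N\ge720$ of $4$ for which they all lie in $\delta\mathbb{Z}$.

On $G$ the sum $\sum_jy_j$ is divisible by $4$, so
$t\in\delta\mathbb{Z}$.  Thus $P/(\delta g)^2$ is a product of two
consecutive integers, and $P\ge0$ on $G$.  (This is the device behind
the hypermetric inequalities; see \citealp{DL}.)  We also have
\begin{equation}
\label{eqn:three}
P(e)=\frac{139}{81}\left(\frac{139}{81}+\frac{4\delta}{3}\right)<3.
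\end{equation}

Let $\mathcal{F}$ be the span of the multilinear monomials of degree at
most $8$ that contain either at most one $y$-variable, or two
$y$-variables and at most two $x$-variables.  As a space of functions
on $G$, it contains $P$ and is invariant under translation.

\begin{proposition}
\label{prop:unique}
Let $H$ be the kernel of a character of $G$.  If $h\in\mathcal{F}$
vanishes at $e$ and at every zero of $P$ in $H$, then $h$ vanishes on
$H$.
\end{proposition}
\begin{proof}
The subgroup $H$ is defined in $G$ by an equation
$\prod_{i\in S}x_i\prod_{j\in T}y_j=1$.  Replacing $T$ by its
complement if necessary, we can choose a set $B$ of $N/2$
$y$-coordinates disjoint from $T$, say with $1,2\in B$.  Let $c(x)$ be
$\frac12(18N)^2$ times the coefficient of $y_1y_2$ in $h$.  It has
degree at most $2$.  We first show
\begin{equation}
\label{eqn:identity}
g^2h=cP\quad\text{on }H.
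\end{equation}

Take a point of the cube where every $x_i=-1$ and the $y_j$ outside $B$
sum to zero.  Since $H$ has index at most $4$ in the cube, some
$z_0\in H$ lies within distance $2$ of this point.  By
Lemma~\ref{lem:ball} it is enough to check (\ref{eqn:identity}) at
points $z\in H$ within distance $30$ of $z_0$.  At such a point
$|u+1/3|\le22/M$, and the sum $\rho$ of the $y_j$ outside $B$ satisfies
$|\rho|\le64$.

Freeze the coordinates of $z$ outside $B$ and let
$\sigma=\sum_{j\in B}y_j$ vary.  Then
$$P=\frac{g^2}{(18N)^2}(\sigma-a)(\sigma-b),\qquad
a=-18Nf/g-\rho,\quad b=a-4.$$
Both $a$ and $b$ are congruent mod $4$ to the value of $\sigma$ at $z$.
So the points with $\sigma\in\{a,b\}$ lie in $H$, and $h$ vanishes on
them.  Moreover $|a|,|b|\le2N/5+68\le|B|-4$.  Lemma~\ref{lem:slices}
now gives (\ref{eqn:identity}).

In particular $c(e)=0$.  To finish we use the symmetrization method of
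\citet{MP}.  Fix any $z\in H$.  Since $M\ge80$, there is a set $U$ of
twenty $x$-coordinates on which $z$ is constant and which lies inside
or outside $S$.  Flipping an even subset of $U$ keeps $z$ in $H$, and
makes $\xi=\sum_{i\in U}x_i$ take the $11$ values $-20,-16,\ldots,20$.
Average (\ref{eqn:identity}) over the flips with a given $\xi$.  Here
$g$ and $P$ depend only on $\xi$, and a monomial of degree $l$ averages
to a polynomial of degree at most $l$ in $\xi$.  We obtain
$$g^2\,\bar h=\bar c\,P$$
at $11$ values of $\xi$.  Both sides have degree at most $10$, so this
is an identity of polynomials in $\xi$.

At the root of the linear polynomial $g$ we have $P=f(-1)^2=9$.  Hence
$g^2$ divides $\bar c$, and $\bar c=\kappa g^2$ for a constant
$\kappa$.  The coefficient of $\xi^2$ in $\bar c$ comes only from the
monomials $x_ix_j$ of $c$ with $i,j\in U$.  So $\kappa$ depends on $U$
but not on $z$.  Applying the same argument to $e$, with the same $U$,
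gives $\kappa g(e)^2=c(e)=0$.  Therefore $c(z)=\kappa g(z)^2=0$, and
$h(z)=0$ by (\ref{eqn:identity}).
\end{proof}

\begin{theorem}
\label{thm:three}
If $k\ge3$ and $n\ge n_0=|G|$ then $\Lnk$ has a fractional vertex.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:basic}(c) we may take $n=|G|$.  Index rows and
columns by $G$, and define $X$ by (\ref{eqn:Y}) with
$Y_{z,z'}=P(zz')/P(e)\ge0$.

The matrices with entries $u(zz')$ and $t(zz')$ are Gram matrices.  By
(\ref{eqn:positive}), $P-1$ is a polynomial in $u$ and $t$ with
non-negative coefficients.  Entrywise products of positive semidefinite
matrices are positive semidefinite, so $P(e)Y\succcurlyeq J$.  With
(\ref{eqn:three}) this gives $X\in\Lnk$.  If $s$ differs from $e$ in a
single $x$-coordinate then $0<P(s)<P(e)$, so $X$ is not a partition
matrix.

Let $D$ be a strain.  By (\ref{eqn:strain}),
$D_{z,z'}=h_z(z')+h_{z'}(z)$ where $h_z(z')=w_z\cdot v_{z'}$.  Each
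$h_z$ lies in the column space of $X$, and hence in $\mathcal{F}$.  For
a character $\psi$ of $G$ put $h(s)=\sum_z\psi(z)h_z(zs)$.  Then
$h\in\mathcal{F}$ and
$$\sum_{z\in G}\psi(z)D_{z,zs}=(1+\psi(s))\,h(s).$$
The left side vanishes if $s=e$ or $P(s)=0$.  By
Proposition~\ref{prop:unique}, $h$ vanishes wherever $\psi=1$.
Elsewhere $\psi=-1$, so the right side is zero for every $s$.  This
holds for every $\psi$, and Fourier inversion gives $D=0$.
\end{proof}

\section{Small elliptopes}
\label{sec:small}

We now show that the original statement is true below the size of
(\ref{eqn:example}).

\begin{theorem}
If $n\le6$ then every vertex of $\Lnk$ is a $k$-partition matrix.
\end{theorem}
\begin{proof}
Suppose $X$ is a fractional vertex, with rank $r$ and nullity
$\nu=n-r$.  By Corollary~\ref{cor:basic} we have $k\ge3$ and may assume
the $v_i$ are distinct, so $Y_{i,j}<1$ for $i\ne j$.  Let $\Gamma$ be
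the graph of slack pairs and $m$ its number of edges.  If $m=0$ then
$kI\succcurlyeq J$, so $n\le k$ and $X$ is a partition matrix.  Also,
(\ref{eqn:kernel}) imposes $\binom{\nu+1}{2}$ linear equations on the
$m$ free entries of a strain.  Therefore
$$1\le m\le\binom{\nu+1}{2}.$$

We claim that any $r+1$ indices span at least two edges of $\Gamma$.
Otherwise the corresponding principal submatrix $Y'$ of $Y$ is the
identity apart from one symmetric pair of entries $y\in[0,1)$.  The
matrix $kY'-J$ is singular, so
$$k=\one^T(Y')^{-1}\one=r-1+\frac{2}{1+y}.$$
Since $k$ is an integer, $y=0$ and $k=r+1$.  These $k$ vectors then
form a regular simplex in $\reals^r$, with $\sum_iv_i=0$ and
$\sum_iv_iv_i^T=\frac{k}{k-1}I$.  For any further index $j$, summing
over the simplex gives $\sum_iY_{i,j}=\sum_iY_{i,j}^2=1$, which forces
some $Y_{i,j}=1$.  So there is no further index and $m=0$.  This
contradiction proves the claim.

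It follows, by deleting one index at a time, that any $r+2$ indices
span at least three edges, and that if they span exactly three then
these are disjoint.  The claim excludes $r=1$ and $\nu=1$.  Three cases
remain.

If $r=2$ the claim says that the tight pairs are disjoint.  Then
$m\ge\binom n2-\frac n2>\binom{n-1}{2}=\binom{\nu+1}{2}$, a
contradiction.

If $\nu=2$ then $\Gamma$ consists of three disjoint edges.  So $Y$ is
invertible, and (\ref{eqn:Y}) gives $\nu\le1$, a contradiction.

If $r=\nu=3$ then $m\le6$, and any five indices span at least four
edges.  Every degree in $\Gamma$ is thus at most $m-4$, so
$2m\le6(m-4)$.  Hence $m=6$ and $\Gamma$ is a hexagon or two triangles.
For a hexagon, $Y-I$ is a non-negative matrix with connected bipartite
support, so its least eigenvalue is simple by the Perron--Frobenius
theorem.  Then $Y$ has nullity at most $1$ and $\nu\le2$.  For two
triangles, take $v_i$ and $v_j$ from one of them.  They are independent
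because $-1<X_{i,j}<1$.  The three unit vectors of the other triangle
all lie on the line $v\cdot v_i=v\cdot v_j=-1/(k-1)$ in $\reals^3$,
which meets the sphere at most twice.  Both cases are impossible.
\end{proof}

\end{document}
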